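# The Minimax Rate of Inverse Reinforcement Learning from Expert Feature Expectations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how good a reward can be learnt from the inputs of the SCIRL algorithm of Klein et al.: $N$ expert state-action pairs and an estimate of the expert feature expectation. A reward is judged by the true performance of its optimal policy. We assume that the expert is deterministic and optimal for a bounded reward spanned by $p$ features, and that the output lies in the same span. With $A\ge2$ actions, horizon $H=1/(1-\gamma)\ge2$, a bound $C\ge2$ on the concentration coefficient and $p\ge8$, the minimax normalized loss is, up to universal constants,

$$\min\Big\{1,\ CH\min\big(p\beta,\sqrt{A\beta}\big)\Big\},\qquad \beta=\nu+p/N,$$

where $\nu$ is the normalized error of the feature expectation. For $\nu=0$ and $N\ge p^3/A$, the rate is thus quadratic in $p$, whereas the error of the underlying classifier is linear in $p$. The lower bound holds for state-aggregation features. The rate is attained by linear programming, without solving the direct problem. The original large-margin instantiation of SCIRL has a constant worst-case loss for every sample size and regularization weight.

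## 1 Introduction

Inverse reinforcement learning (IRL) [16] looks for a reward that explains the behavior of an expert. Most algorithms test each candidate reward by solving the direct control problem. SCIRL, due to Klein, Geist, Piot and Pietquin [9], avoids this step. It trains a linear classifier on the expert feature expectation and reads the weights as a reward. Its guarantee says that the expert is nearly optimal for the *learnt* reward. Its experiments measure something else: they optimize the learnt reward and evaluate the resulting policy under the *true* one.

We ask how far the guarantee can be pushed toward this second criterion, by any algorithm with the same inputs and the same reward class (see Sec. 2.2). The classifier has error $O(p/N)$, so one might expect the reward to do as well, up to the concentration coefficient. This is not the case. A planner accepts a truly bad action if it leads to rare states whose value the learnt reward overestimates. The feature expectation cannot reveal such a route, because it only describes one deviation from the expert and the route takes several. No single reward protects against all of these routes, and this costs an additional factor of up to $p$ (Sec. 3).

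We match this lower bound in all six parameters, with no logarithmic gap (Sec. 4). In the quadratic regime, the main change to SCIRL is to compute its user-defined margin function from the data. Earlier work is discussed in Sec. 5. Finally, a twelve-state example shows that the classifier used in [9], with its 0/1 margin, has no such guarantee (Sec. 6).

## 2 Background and Notations

### 2.1 Feature Expectations and SCIRL

Consider a Markov decision process (MDP) with a finite state space $\mathcal S$, actions $0,\dots,A-1$, transition matrices $P_a$ and discount factor $\gamma$. Put $H=1/(1-\gamma)$. Rewards have the form $\mathcal R_\theta=\theta^\top\phi$, where $\phi$ consists of at most $p$ linearly independent functions of the state. We write $\|\theta\|=\|\mathcal R_\theta\|_\infty$ and $y^\pm=\max(\pm y,0)$. Value and action-value functions are denoted $v^\pi_\theta$ and $Q^\pi_\theta$.

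The expert $\pi_E$ is deterministic and has stationary distribution $\rho$. Its feature expectation is

$$\mu(s,a)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\phi(S_t)\,\Big|\,S_0=s,A_0=a,\pi_E\Big],\qquad\text{so that } Q_\theta^{\pi_E}=\theta^\top\mu .$$

The concentration coefficient [15] is $C_f=(1-\gamma)\sum_{t\ge0}\gamma^tc(t)$. Here $c(t)$ is the least number such that $\rho^\top P_{\pi_1}\cdots P_{\pi_t}\le c(t)\rho^\top$ for all policies $\pi_1,\dots,\pi_t$. For an estimate $\hat\mu$ of $\mu$, let

$$\bar\epsilon_Q(\theta)=\mathbb E_{s\sim\rho}\Big[\max_a\theta^\top(\hat\mu-\mu)(s,a)-\min_a\theta^\top(\hat\mu-\mu)(s,a)\Big].$$

SCIRL fits a classifier with scores $\theta^\top\hat\mu(s,a)$ and returns its weights $\theta_c$. If $\epsilon_c$ is the classification error under $\rho$, then [9, Theorem 1] gives

$$\rho^\top(v^*_{\theta_c}-v^{\pi_E}_{\theta_c})\le C_fH\big(\bar\epsilon_Q(\theta_c)+2\gamma H\epsilon_c\|\theta_c\|\big).\tag{1}$$

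### 2.2 The Minimax Problem

An *instance* with parameters $(p,A,\gamma,C,\nu)$ consists of the objects above and a true parameter $\theta_E$, subject to three conditions:

- $\|\theta_E\|\le1$, and $\pi_E$ is optimal for $\mathcal R_{\theta_E}$;
- $C_f\le C$;
- $\hat\mu$ is a fixed function with $|\theta^\top\hat\mu(s,a)|\le H\|\theta\|$ and $\bar\epsilon_Q(\theta)\le\nu H\|\theta\|$ for all $\theta,s,a$.

An *algorithm* receives the parameters, the whole functions $\phi$ and $\hat\mu$, and a set $\mathcal D=\{(s_i,a_i=\pi_E(s_i))\}_{1\le i\le N}$ with the $s_i$ drawn independently from $\rho$. It has no other access to the dynamics. It may be randomized, and it returns a vector $\hat\theta$ of any norm. Define

$$\mathrm{Loss}(\pi)=(1-\gamma)\rho^\top(v^{\pi_E}_{\theta_E}-v^\pi_{\theta_E})\in[0,2],$$

and let $\mathrm{Loss}(\hat\theta)$ be the largest loss of a policy that is optimal for $\mathcal R_{\hat\theta}$. The rate that we will establish is

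$$\Psi=\min\Big\{1,\ CH\min\big(p\beta,\sqrt{A\beta}\big)\Big\},\qquad\beta=\nu+\frac pN .$$

The classifier itself provides a benchmark, by standard arguments [5, 19]. Suppose that $\hat\mu=\mu$ and that the expert plays the optimal action of smallest index. Let $\theta_c$ have the least Euclidean norm subject to $\theta^\top(\mu(s_i,a_i)-\mu(s_i,a))\ge\mathbf 1\{a<a_i\}$ for all $i,a$. A multiple of $\theta_E$ is feasible. Let $\pi_c$ be greedy for $\theta_c^\top\mu$, with the same tie-breaking rule.

By the optimality conditions and Carathéodory's theorem, at most $p$ samples determine $\theta_c$. The leave-one-out argument then gives $\mathbb E[\epsilon_c]\le p/(N+1)$. Coupled trajectories of $\pi_c$ and $\pi_E$ started from $\rho$ separate by time $t$ with probability at most $t\epsilon_c$. Hence

$$\mathbb E[\mathrm{Loss}(\pi_c)]\le 2Hp/(N+1).\tag{2}$$

In this case, both Eq. (1) and Eq. (2) are linear in $p$.

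## 3 A Lower Bound for All Algorithms

### 3.1 General Construction

The idea is as follows. There are $k$ *toll* actions, and only an unknown one is truly costly. The expert's behavior shows that the tolls sum to at most a reference amount, so a learnt reward charges a typical toll about $1/k$ of this amount. At rare states absent from $\mathcal D$, the same reward sees a spurious gain comparable to the whole amount. A chance $1/k$ of reaching these states, hidden behind the costly toll, is then enough to make the planner pay it.

**Parameters.** Assume $p\ge8$, $A\ge2$, $C\ge2$ and $\gamma\ge1/2$. Let $n\ge2$ be the power of two with $4n\le p<8n$. Set

$$\beta_0=\min\{1,\max(\nu,p/N)\},\qquad K=\min\{n-1,\sqrt{A/\beta_0}\}\ge1,$$

$$a_0=\min\{A-1,\lfloor K\rfloor\},\qquad m=\lfloor K/a_0\rfloor,\qquad k=ma_0\in[K/2,K],$$

$$q=\min\{K\beta_0/2,\ 1/(CH)\},\qquad \xi=Cq,\qquad\eta=1/200 .$$

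These choices satisfy

$$q\le k\beta_0,\qquad mq\le1,\qquad \Psi/64\le\xi H\le1.\tag{3}$$

The first inequality follows from $k\ge K/2$. The second is clear if $m=1$. If $m\ge2$, then $a_0=A-1$, so $1/m\ge A/(2K)\ge K\beta_0/2$. For the third, $\xi H=\min\{1,CHK\beta_0/2\}$, which equals $1$ if $\beta_0=1$. Otherwise $\beta_0\ge\beta/2$ and $n-1\ge p/16$, so $K\beta_0\ge\min(p\beta,\sqrt{A\beta})/32$.

The instances are indexed by a toll $J\in\{1,\dots,k\}$ and signs $\sigma\in\{\pm1\}^n$.

**Features.** A state is a pair $(x,z)$ of a *position* $x$ and a *cell* $z=(i,y,y')\in\{1,\dots,n\}\times\{\pm1\}^2$. The features are the indicators of the $4n$ cells, so a reward is an arbitrary function $\mathcal R(z)$. Averages and densities over cells refer to the uniform law. Adding a constant to a reward does not change its optimal policies, so we take $\mathbb E[\mathcal R]=0$.

Let $M$ be an $n\times n$ Hadamard matrix with rows numbered from $0$. Put $\chi_j(z)=yM_{j,i}$ for $0\le j\le k$. These functions are $\pm1$-valued, centered and orthonormal. To a reward $\mathcal R$ we associate numbers $t_j,d_i,w_i$ through

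$$t_0=\mathbb E[\chi_0\mathcal R],\qquad t_j=-\mathbb E[\chi_j\mathcal R]\ \ (1\le j\le k),\qquad \mathbb E[\mathcal R\mid i,y']=d_i+y'w_i .$$

Note that $\sum_id_i=0$. The true reward is

$$\mathcal R_E(z)=\big(\chi_0(z)-\chi_J(z)+\sigma_iy'\big)/3 .$$

It is bounded by $1$. It has $t_0=t_J=1/3$, all other $t_j$ equal to zero, $d_i=0$ and $w_i=\sigma_i/3$.

**Positions.** Positions are grouped into classes. Each class has a weight and an internal distribution $\omega$. Three of the classes have their own idle position, which carries the remaining $\omega$-mass.

| Class | Weight $\times256$ | Distribution $\omega$ |
|---|---|---|
| start $o$ | 1 | point mass |
| test $e$ | 1 | point mass |
| gates $g_1,\dots,g_m$, idle | 4 | $q$ on each $g_u$ |
| twins $h_1,\dots,h_m$, idle | 16 | $q$ on each $h_u$ |
| balance $b$ | 16 | point mass |
| rare $r_{i,\tau}$ ($1\le i\le n$, $\tau\in\{-1,0,1\}$), idle | 16 | $q/(2kn)$ on each $r_{i,0}$ and $r_{i,\sigma_i}$, zero on $r_{i,-\sigma_i}$ |
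| frozen $\bot$ | 202 | point mass |

The distribution $\rho$ draws a class by weight, a position from $\omega$, and an independent uniform cell.

**Dynamics.** We first define a *base* MDP with discount factor $\Gamma=\gamma^2\ge1/4$. Each state $(\bot,z)$ is absorbing. To *freeze* is to move to $(\bot,z)$ with $z$ drawn from a specified law. The *payoff* of this move is the mean of $\mathcal R$ under that law. Every move to an unfrozen position draws a fresh uniform cell.

Split the $k$ tolls into $m$ groups of size $a_0$, and let $u(j)$ be the group of toll $j$. The tolls of group $u$ label the actions $1,\dots,a_0$ at both $g_u$ and $h_u$. At unfrozen positions, every action not listed below, including action $0$, makes the *default move*: it redraws the position from $\omega$ in the current class.

| Position, action | Effect | Payoff |
|---|---|---|
| $o$, action 1 | go to $g_{u(J)}$ with probability $\xi$, otherwise stay | none |
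| $e$, any nonzero action | freeze with density $1-\chi_0$ | $-t_0$ |
| $h_u$, toll $j$ | freeze with density $1+\chi_j$ | $-t_j$ |
| $g_u$, toll $j$ | with probability $\eta$, freeze with density $1+\chi_j$; otherwise freeze uniformly if $j\ne J$, and go to the bait if $j=J$ | $-\eta t_j$ on average |
| $b$, action 1 | freeze with density $1-\frac1{k+1}\sum_{j=0}^k\chi_j$ | $\frac1{k+1}(\sum_{j\ge1}t_j-t_0)$ |
| $r_{i,0}$, action 1 | freeze uniformly on the cells $(i,\cdot,\cdot)$ | $d_i$ |
| $r_{i,\tau}$ with $\tau=\pm1$, action 1 | with equal probabilities, freeze with density $1+\chi_0$ or uniformly on the cells $(i,\cdot,-\tau)$ | $\frac12(t_0+d_i-\tau w_i)$ |

The *bait* is a random position. With probability $1/3$, it is uniform on $h_1,\dots,h_m$. With probability $1/(3k)$, it is uniform on the $2n$ positions $r_{i,0},r_{i,\sigma_i}$. With the remaining probability, at least $1/3$, it is $b$.

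The expert plays action $1$ at the positions $r_{i,-\sigma_i}$, which no transition enters, and action $0$ everywhere else. Thus $\rho$ is stationary for the expert.

The actual MDP has discount factor $\gamma$ and transitions $P'_a=\gamma P_a+(1-\gamma)\mathbf 1\rho^\top$. In other words, it restarts from $\rho$ with probability $1-\gamma$, which makes $\rho$ the unique stationary distribution of the expert. Substitution in the Bellman equation shows that, for every policy and reward, actual values (primed) and base values satisfy

$$v'=v+\gamma\rho^\top v,\qquad Q'=Q+\gamma\rho^\top v,\qquad(1-\gamma)\rho^\top v'=(1-\Gamma)\rho^\top v.\tag{4}$$

The two MDPs therefore have the same optimal policies and the same losses.

### 3.2 Analysis

In the base MDP, transitions from unfrozen states ignore the cell. For a policy that depends only on the position, we thus have

$$v(x,z)=\mathcal R(z)+\frac{\Gamma}{1-\Gamma}U(x)\qquad(x\neq\bot).$$

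Here $U(x)$ is the expected payoff discounted by $\Gamma^T$, where $T$ is the time of the freezing action. Never freezing yields zero. Some optimal policy depends only on the position, and we write $U^*\ge0$ for its function $U$.

**Theorem 1.** *Let $p\ge8$, $A\ge2$, $C\ge2$, $1/2\le\gamma<1$, $\nu\ge0$ and $N\ge1$. For every algorithm, there is an instance with these parameters, with $O(p^2)$ states and state-aggregation features, on which*

$$\mathbb E[\mathrm{Loss}(\hat\theta)]\ge10^{-10}\,\Psi .$$

*Proof.* **Step 1: the expert is optimal, and $\mu$ does not depend on $(J,\sigma)$.** Every unfrozen successor of a state lies in the support of $\rho$, and from there the expert never freezes. So for any centered reward and $x\neq\bot$, the base action-value $Q^{\pi_E}((x,z),a)$ equals $\mathcal R(z)$ plus $\Gamma/(1-\Gamma)$ times the payoff in the table, taken as zero if none is listed. At $(\bot,z)$ it equals $\mathcal R(z)/(1-\Gamma)$. These expressions do not involve $(J,\sigma)$, and $\rho^\top v^{\pi_E}=0$. By Eq. (4), all instances have the same $\mu$.

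Under $\mathcal R_E$, the listed payoff is $1/3$ at $r_{i,-\sigma_i}$. It is zero at $b$, $r_{i,0}$ and $r_{i,\sigma_i}$, and nonpositive at $e$, $g_u$ and $h_u$. The expert is therefore greedy for its own action-value function, hence optimal.

**Step 2: $c(t)\le C$ for all $t$.** Run any sequence of policies in the base MDP from $\rho$, and count probabilities in units of $1/256$.

The masses of $o$ and $e$ never exceed $1$. The gate class has mass at most $5$. The twin, balance and rare classes each have mass at most $21$. Default moves bring to a position $x$ at most $\omega(x)$ times the mass of its class.

Each $g_u$ therefore has mass at most $5q+\xi\le4Cq$. It follows that, in one step, the bait brings at most $(4C/3)\omega(x)$ to a twin or rare position $x$. Such a position has mass at most $(21+4C/3)\omega(x)\le16C\omega(x)$. The class bounds suffice for $b$ and for the idle gate. Since the cell is uniform given an unfrozen position, every unfrozen state $s$ has probability at most $C\rho(s)$.

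A frozen state starts with mass $202/(4n)$. A total mass of at most $54$ ever freezes. All freezing laws have density at most $2$, except those concentrated on a single index $i$. The latter carry at most $2\cdot16Cq/(2kn)\le16\xi/n$ per step and per index. After $t$ steps, a frozen state thus has mass at most

$$(202+108+64t\xi)/(4n).$$

In the actual MDP, condition on the number of steps since the last restart, or since time zero if there was none. This number has mean at most $H$, and $\xi H\le1$. Frozen states therefore have probability at most $(374/202)\rho(s)\le C\rho(s)$. The bound for unfrozen states is unchanged.

**Step 3: what the algorithm sees.** Draw $J$ and $\sigma$ uniformly and independently.

If $\nu\le p/N$, take $\hat\mu=\mu$. Let $I$ be the set of indices $i$ such that $r_{i,\sigma_i}$ does not occur in $\mathcal D$. By Eq. (3),

$$\mathbb E[n-|I|]\le\frac{Nq}{32k}\le\frac p{32}\le\frac n4,$$

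so $|I|\ge n/2$ with probability at least $1/2$. Once the signs in the names of rare positions are erased, the law of $\mathcal D$ does not depend on $(J,\sigma)$. The data therefore reveal only $(\sigma_i)_{i\notin I}$.

If $\nu>p/N$, delete the positions $r_{i,-\sigma_i}$ and rename $r_{i,\sigma_i}$ as $r_i$. Set $\hat\mu(s,1)=\mu(s,0)$ at the positions $r_i$, and $\hat\mu=\mu$ elsewhere. These positions have total mass $q/(32k)\le\nu/32$. Hence $\bar\epsilon_Q(\theta)\le2H\|\theta\|\nu/32$, and the instance is admissible. Now neither $\hat\mu$ nor the law of $\mathcal D$ depends on $(J,\sigma)$. Put $I=\{1,\dots,n\}$.

In both cases, condition on $\mathcal D$ and on the internal randomness of the algorithm. This fixes the output reward and its coefficients $t_j,d_i,w_i$, while $J$ and $(\sigma_i)_{i\in I}$ remain independent and uniform.

For the output reward, let $W_u=U^*(h_u)$ and $Y_j=W_{u(j)}+t_j$. These numbers do not depend on $(J,\sigma)$. Moreover $Y_j\ge0$, because toll $j$ is available at $h_{u(j)}$. Let bars denote averages over $1\le u\le m$ or $1\le j\le k$, so that $\bar Y=\bar W+\bar t$. By symmetry of the signs and Markov's inequality, the event

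$$|I|\ge n/2,\qquad\sum_{i\in I}\sigma_iw_i\le0,\qquad Y_J\le2\bar Y\tag{5}$$

has overall probability at least $1/8$. We show that on this event the loss is at least $10^{-7}\xi H$.

**Step 4: the case $t_0\le0$.** Freezing at $e$ is then optimal for the output reward, and its true payoff is $-1/3$. No state contributes negatively to the loss, since the expert is optimal. By Eq. (4), the loss is at least $\Gamma/(3\cdot256)\ge10^{-7}\xi H$.

**Step 5: the case $t_0>0$.** Since $\sum_id_i=0$, we have $\sum_{i\in I}d_i\ge-\sum_id_i^+$. On the event (5), the average of $U^*$ over the $2n$ rare positions of the bait is therefore at least

$$\frac1{2n}\Big[\sum_{i=1}^nd_i^++\frac12\sum_{i\in I}(t_0+d_i-\sigma_iw_i)\Big]\ge\frac{|I|\,t_0}{4n}\ge\frac{t_0}8 .$$

We also have $U^*(b)\ge(k\bar t-t_0)^+/(k+1)\ge(k\bar t-t_0)^+/(8k)$. The mean $B$ of $U^*$ at the bait thus satisfies

$$3B\ge\bar W+\frac{(k\bar t-t_0)^++t_0}{8k}.$$

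This gives $B>0$ and $3B\ge\bar W+\bar t/8\ge\bar Y/8$. Hence $Y_J\le48B$.

Since $(1-\eta)\Gamma>48\eta$, playing toll $J$ at $g_{u(J)}$ and then acting optimally yields

$$-\eta t_J+(1-\eta)\Gamma B>-\eta t_J+\eta Y_J=\eta W_{u(J)}\ge0 .$$

Suppose that another action were optimal at $g_{u(J)}$. Then some optimal policy would never play toll $J$ in the gate class. Copying this policy to the twin class multiplies its value $U$ by $1/\eta$, so $U^*(g_{u(J)})\le\eta W_{u(J)}$. This contradicts the last display. Toll $J$ is therefore the only optimal action at $g_{u(J)}$, and $U^*(g_{u(J)})>0$. It follows that $U^*(o)>0$, so action $1$ is the only optimal action at $o$.

Now evaluate such a policy under $\mathcal R_E$. At the bait it does no better than the expert, whose value $U$ is zero. Thus $U(g_{u(J)})\le-\eta/3$. Using $1-\Gamma+\Gamma\xi\le3/H$, we get

$$U(o)=\frac{\Gamma\xi\,U(g_{u(J)})}{1-\Gamma+\Gamma\xi}\le-\frac{\Gamma\eta\,\xi H}{9}.$$

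The loss is at least $\Gamma^2\eta\,\xi H/(9\cdot256)\ge10^{-7}\xi H$.

Averaging over $(J,\sigma)$, the expected loss is at least $10^{-7}\xi H/8$. Eq. (3) concludes the proof. □

The expert in these instances plays the optimal action of smallest index. When $\nu=0$, Eq. (2) therefore applies to them. On the same inputs, a classifier loses $O(Hp/N)$, while every algorithm returning a reward has worst-case loss $\Omega(\min\{1,CHp^2/N\})$ once $N\ge p^3/A$.

The result does not rest on adversarial tie-breaking. Ties matter only in Step 4 with $t_0=0$, where choosing uniformly among optimal actions keeps at least half of the loss.

Step 3 uses only the marginal law of each sample and the invariance of the data once signs are erased. It therefore also covers stationary expert trajectories of total length $N$. In the second case of that step, the whole Markov chain of the expert is independent of $(J,\sigma)$. Taking $\beta_0=1$ there shows that expert trajectories alone leave a constant worst-case loss, however long they are. This applies in particular to the heuristic of [9, Sec. 4.1].

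## 4 A Matching Approach

### 4.1 Algorithm

Eq. (1) is about making the expert nearly optimal for $\hat\theta$. We aim to make it nearly optimal for $\hat\theta-\theta$, for *every* plausible true parameter $\theta$. Define

$$\Delta(s,a)=\frac{\hat\mu(s,\pi_E(s))-\hat\mu(s,a)}{2H},\qquad f_w(s)=\max_a\big(-w^\top\Delta(s,a)\big),$$

$$G(w)=\mathbb E_N[f_w]+\beta\|w\|,\qquad V=\{\theta:G(\theta)\le\beta\},$$

where $\mathbb E_N$ averages over the states of $\mathcal D$. We have $|w^\top\Delta|\le\|w\|$ and $0\le f_w\le\|w\|$. The function $G$ is subadditive and positively homogeneous. The set $V$ is a compact neighborhood of zero contained in the unit ball.

---

**Algorithm 1**: Minimax SCIRL

---

***Given*** $\mathcal D$, $\phi$, $\hat\mu$ and $\beta=\nu+p/N$;

***If*** $p^2\beta\le A$, compute the margins $\mathcal L(s_i,a)=\max_{\theta\in V}\theta^\top\Delta(s_i,a)$ and minimize

$$F_1(\theta)=\mathbb E_N\Big[\max_a\big(\mathcal L(s,a)-\theta^\top\Delta(s,a)\big)\Big]+\beta\|\theta\|;$$

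***Otherwise***, minimize

$$F_2(\theta)=\mathbb E_N\Big[\sum_a\big(2-\theta^\top\Delta(s,a)\big)^+\Big]+\sqrt{A/\beta}\;G(\theta);$$

***Output*** the reward $\hat\theta^\top\phi$, where $\hat\theta$ is a minimizer.

---

The first objective is the structured large-margin loss [20] used in [9]. Each margin is now the largest action gap compatible with the data, and the regularizer is the sup norm of the reward. The second objective combines a sum of hinge losses, as in [22], with a penalty on scores that rank an action above the expert's. Every step is a linear program of size polynomial in $N$, $A$, $p$ and the number of distinct feature vectors. The estimate $\hat\mu$ is needed only at sampled states.

### 4.2 Analysis

**Theorem 2.** *For every instance of Sec. 2.2 and every $N\ge1$, the output of Alg. 1 satisfies*

$$\mathbb E[\mathrm{Loss}(\hat\theta)]\le260\,\Psi .$$

*Proof.* Put $\zeta=\min(p\beta,\sqrt{A\beta})$. Since the loss is at most $2$ and $CH\ge1$, it suffices to prove the bound $260\,CH\zeta$ when $\zeta\le1$. We may also assume $\theta_E\ne0$.

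**Step 1: a deterministic bound.** We claim that

$$G(\hat\theta-\theta)\le5\zeta\qquad\text{for all }\theta\in V.\tag{6}$$

Suppose first that $p^2\beta\le A$, so $\zeta=p\beta$. Choose a basis $(\theta_j)$ of vectors of $V$ with the largest absolute determinant, that is, a barycentric spanner [2]. By Cramer's rule, every element of $V$ has coordinates in $[-1,1]$ in this basis. Thus $\mathcal L\le\sum_j|\theta_j^\top\Delta|$. For $\bar\theta=\sum_j\theta_j$, we obtain at each sampled state

$$\mathcal L(s,a)-\bar\theta^\top\Delta(s,a)\le2\sum_j\big(\theta_j^\top\Delta(s,a)\big)^-\le2\sum_jf_{\theta_j}(s).$$

Hence $F_1(\hat\theta)\le F_1(\bar\theta)\le2\sum_jG(\theta_j)\le2p\beta$. For $\theta\in V$ we have $\theta^\top\Delta\le\mathcal L$ and $\|\theta\|\le1$. Therefore $G(\hat\theta-\theta)\le F_1(\hat\theta)+\beta\le3\zeta$.

Suppose now that $p^2\beta>A$, so $\zeta=\sqrt{A\beta}$. From $F_2(\hat\theta)\le F_2(0)=2A$, we get $G(\hat\theta)\le2\zeta$. Fix $\theta\in V$, and abbreviate $y=\hat\theta^\top\Delta(s,a)$ and $t=\theta^\top\Delta(s,a)\in[-1,1]$. Separating the cases $t\ge0$ and $t<0$ gives

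$$(2-y)^+-(2-y-t)^+\ge t^+\mathbf 1\{y\le1\}-t^-.$$

The inequality $F_2(\hat\theta)\le F_2(\hat\theta+\theta)$ and the subadditivity of $G$ then imply

$$\mathbb E_N\Big[\sum_at^+\mathbf 1\{y\le1\}\Big]\le\sqrt{A/\beta}\,G(\theta)+A\,\mathbb E_N[f_\theta]\le\zeta+A\beta .$$

Moreover $t-y\le t^+\mathbf 1\{y\le1\}+y^-$. Maximizing over $a$, averaging and adding $\beta\|\hat\theta-\theta\|$, we find

$$G(\hat\theta-\theta)\le\zeta+A\beta+G(\hat\theta)+\beta\le5\zeta,$$

because $\beta\le A\beta=\zeta^2\le\zeta$. This proves Eq. (6).

**Step 2: uniform generalization.** We claim that there is a random variable $Z\ge0$ with $\mathbb E[Z^2]^{1/2}\le10p/N$ such that

$$\mathbb E_\rho[f_w]\le8\,\mathbb E_N[f_w]+Z\|w\|\qquad\text{for all }w.\tag{7}$$

We apply a covering argument at every scale. For $l\ge1$, put $\tau_l=2^{-l}$. Take a maximal $\tau_l/4$-separated subset $\mathcal N_l$ of the unit ball containing zero. By the volume bound, $|\mathcal N_l|\le(9\cdot2^l)^p$. With $\rho_N$ the empirical distribution, let

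$$Z_l=\max_{w'\in\mathcal N_l}\big[\rho(f_{w'}>3\tau_l/4)-2\rho_N(f_{w'}>3\tau_l/4)\big]\ge0 .$$

For any fixed set $E$ of states,

$$\mathbb E\big[e^{(N/2)(\rho(E)-2\rho_N(E))}\big]=e^{N\rho(E)/2}\big(1-(1-e^{-1})\rho(E)\big)^N\le1 .$$

A union bound gives $\mathbb P(NZ_l/2>\ln|\mathcal N_l|+y)\le e^{-y}$ for $y\ge0$. Thus $\mathbb E[Z_l^2]^{1/2}\le\frac2N\big(p\ln(9\cdot2^l)+\sqrt2\big)$. For $Z=\sum_l\tau_lZ_l$, Minkowski's inequality gives

$$\mathbb E[Z^2]^{1/2}\le\frac2N\big(p\ln36+\sqrt2\big)\le\frac{10p}N .$$

Let $\|w\|\le1$. Since $|f_w-f_{w'}|\le\|w-w'\|$, passing to the nearest point of $\mathcal N_l$ shows that

$$\rho(f_w>\tau_l)\le2\rho_N(2f_w>\tau_l)+Z_l .$$

The sum $\sum_l\tau_l\mathbf 1\{y>\tau_l\}$ is at least $y$ for $y\in[0,1]$, and at most $2y$ for all $y\ge0$. Multiplying the last display by $\tau_l$ and summing gives Eq. (7) for $\|w\|=1$. The general case follows by homogeneity.

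**Step 3: from classification to control.** Let $\pi$ be optimal for $\hat\theta$, let $\theta\in V$, and put $w=\hat\theta-\theta$. Since $v^\pi_{\hat\theta}\ge v^{\pi_E}_{\hat\theta}$, linearity in the reward gives

$$v_\theta^{\pi_E}-v_\theta^\pi\le v_w^\pi-v_w^{\pi_E}=\sum_{t\ge0}\gamma^tP_\pi^t\big(Q_w^{\pi_E}(\cdot,\pi(\cdot))-v_w^{\pi_E}\big).$$

The equality is the performance difference identity [8]. We bound its right side through $C_f$, as in the first step of the proof in [9], and then replace $\mu$ by $\hat\mu$:

$$(1-\gamma)\rho^\top(v_\theta^{\pi_E}-v_\theta^\pi)\le C\,\mathbb E_\rho\Big[\max_aQ_w^{\pi_E}(s,a)-v_w^{\pi_E}(s)\Big]\le2CH\big(\mathbb E_\rho[f_w]+\nu\|w\|\big).$$

Let $\Lambda=\max\{8,(Z+\nu)/\beta\}$, which satisfies $\mathbb E[\Lambda^2]\le64+100\le13^2$. By Eqs. (7) and (6), the last expression is at most $2CH\Lambda\,G(w)\le10\,CH\Lambda\zeta$.

Finally, let $\kappa=G(\theta_E)/\beta>0$, so that $\theta_E/\kappa\in V$. The previous bound holds for all $\theta\in V$ simultaneously, so

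$$\mathrm{Loss}(\hat\theta)\le10\,CH\zeta\,\kappa\Lambda .$$

Optimality of the expert gives $\mathbb E_\rho[f_{\theta_E}]\le\nu$. As $f_{\theta_E}\in[0,1]$, we have $\mathbb E[(\mathbb E_Nf_{\theta_E})^2]\le\nu^2+\nu/N\le\beta^2$. Hence $\mathbb E[\kappa^2]^{1/2}\le2$. The Cauchy–Schwarz inequality gives $\mathbb E[\kappa\Lambda]\le26$, which completes the proof. □

Under the conditions of Th. 1, the two theorems identify the minimax loss as $\Theta(\Psi)$. With an exact feature expectation, the number of samples needed for a sufficiently small loss $\varepsilon$ is

$$N=\Theta\Big(\min\Big\{\frac{CHp^2}{\varepsilon},\ \frac{C^2H^2Ap}{\varepsilon^2}\Big\}\Big).$$

A linear dependence on $p$ is thus available only at the slower rate in $\varepsilon$, and at the cost of a factor $A$. The estimation error is amplified in the same way. It enters Eq. (1) with no dimension factor, but contributes $CHp\nu$ to the true loss in the first regime.

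## 5 Related Works

The closest works are SCIRL [9] and its cascaded variant [10]. Both bound the suboptimality of the expert under the learnt reward. Fatemi et al. [5] recently showed that $p/N$ is the minimax rate of action mismatch in noiseless inverse optimization, which is the classification problem inside SCIRL. Their estimator uses the feature-dependent margins of [23]. Rajaraman et al. [18] obtain a dependence linear in the dimension for cloning a linear expert. These results concern the greedy policy for the learnt scores. Th. 1 shows that their dependence on $p$ does not survive when the scores are read as a reward and the direct problem is solved.

Fluri et al. [6] show that a reward with small error can have large regret when the data cover some bad policy poorly. They consider worst-case rewards of a given error. Viano et al. [21] prove lower bounds for offline imitation under value realizability, using states that the expert avoids. Our lower bound holds for all algorithms of Sec. 2.2, even when the state distribution of every policy, started from $\rho$, is at most twice the expert's.

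Other lower bounds for IRL concern a reward consistent with the expert [11], the set of feasible rewards [14], or the parameters of an entropy-regularized expert [17]. Apprenticeship learning [1] controls true performance, but it solves direct problems and returns a mixture of policies. Lazzati and Metelli [12] select a single reward as a centroid of the feasible set, under an average-case criterion. To our knowledge, none of these works gives a minimax rate for the loss of a reward learnt from feature expectations.

Several of our ingredients are classical. Unseen rare states are the standard device in lower bounds for realizable learning [4] and for imitation [13]. The factor $p$ reflects the asymmetry of the simplex in convex geometry [7]. Barycentric spanners come from [2], and Step 2 of Th. 2 is a simple form of chaining [3].

## 6 An Example

The instantiation in [9, Sec. 4.2] uses the 0/1 margin and minimizes

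$$F(\theta)=\frac1N\sum_{i=1}^N\max_a\Big[\mathbf 1\{a\ne a_i\}+\theta^\top\big(\hat\mu(s_i,a)-\hat\mu(s_i,a_i)\big)\Big]+\frac\lambda2\|\theta\|_2^2 .$$

We give it the exact feature expectation.

**Proposition 3.** *For every $\lambda>0$ and $1/2\le\gamma<1$, there is an instance with twelve states, $p=A=2$, $C_f\le70$ and $\hat\mu=\mu$ with the following property. For every $N\ge1$, with probability at least $1/4$, the minimizer $\theta$ of $F$ has $\mathrm{Loss}(\theta)\ge1/70$ and classification error at most $\sqrt\lambda/4$, ties going to action $0$.*

*Proof.* Let $\delta=\min\{1/8,2\sqrt\lambda/\gamma\}$ and $\varepsilon=\delta/16$. States are pairs $(x,z)\in\{1,2,3\}\times\{\pm1\}^2$, with $\phi(x,z)=z$. Under action $0$, the next $x$ has law $(\frac12-\varepsilon,\frac12,\varepsilon)$, and the next $z$ is independent and uniform. This joint law is $\rho$. Action $1$ modifies it as follows, keeping the two components independent:

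- at $x=1$, the next $z$ has density $1-z_1/16$, and the next $x$ has law $(\frac12-\varepsilon,\frac12-4\delta,\varepsilon+4\delta)$;
- at $x=2$, the next $z$ has density $1-\delta z_2$;
- at $x=3$, the next $z$ has density $1+z_2$.

Every transition law is at most $65\cdot\frac{17}{16}\rho\le70\rho$, so $C_f\le70$. At $x=1,2,3$, the vector $\mu(s,0)-\mu(s,1)$ equals $(\gamma/16,0)$, $(0,\gamma\delta)$ and $(0,-\gamma)$ respectively. The expert that always plays $0$ is therefore optimal for $\theta_E=(1,0)$.

If $\alpha_x$ is the empirical frequency of $x$, then

$$F(\theta)=\alpha_1(1-\gamma\theta_1/16)^++\alpha_2(1-\gamma\delta\theta_2)^++\alpha_3(1+\gamma\theta_2)^++\frac\lambda2\|\theta\|_2^2 .$$

By symmetry and Markov's inequality, $\alpha_2\ge1/2$ and $\alpha_3\le4\varepsilon$ hold together with probability at least $1/4$. In that case $\alpha_2\delta-\alpha_3\ge\delta/4$. Put $\tau=\min\{1,\gamma^2/(256\lambda)\}$. Minimizing in each coordinate gives

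$$\frac{\gamma\theta_1}{16}=\min\Big\{1,\frac{\alpha_1\gamma^2}{256\lambda}\Big\}\le\tau,\qquad\gamma\delta\theta_2=\min\Big\{1,\frac{\gamma^2\delta(\alpha_2\delta-\alpha_3)}\lambda\Big\}\ge\tau .$$

The classifier errs only at $x=3$, so its error is $\varepsilon\le\sqrt\lambda/4$.

For the learnt reward, $v^*_\theta(3,z)-v^*_\theta(2,z)=\gamma\theta_2$. At $x=1$, the optimal action-value of action $1$ thus exceeds that of action $0$ by

$$-\gamma\theta_1/16+4\gamma^2\delta\theta_2\ge(4\gamma-1)\tau>0 .$$

Every optimal policy plays action $1$ there. This position has probability $\frac12-\varepsilon$ at all times, so the loss is $(\frac12-\varepsilon)\gamma/16\ge1/70$. □

No choice of $\lambda$ as a function of $N$ makes the worst-case loss of this instantiation vanish. On the same instances, Alg. 1 has expected loss $O(H/N)$.

## 7 Conclusion

We have characterized, up to universal constants, the true performance attainable by a linear reward learnt from expert pairs and feature expectations. The principle of SCIRL is minimax optimal once its classifier is suitably chosen. However, a reward costs more than a decision rule: it pays the concentration coefficient and up to one more factor of the dimension.

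The lower bound concerns rewards in the span of the features, which in our instances means all functions of the feature vector. It does not cover rewards that distinguish states with equal features, or algorithms that can simulate several successive deviations from the expert. How much either ability lowers the rate remains open.
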